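# A Short Proof of the Recovery Bound for an Idealized Hoeffding Window Tree on Discrete Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bifet and Gavaldà state that, after an abrupt concept change, their Hoeffding Window Tree is no worse than the tree it held at the change, and no worse than a restarted VFDT up to an explicit delay and a term $O(1/\sqrt{t-t_0})$. We give a short, complete proof of this inequality, with the same delay, using only Hoeffding's inequality and the law of large numbers. We assume discrete attributes, adopt the idealizations made in the original proof sketch, and promote frozen copies of the alternate tree by a hold-out test. The hidden constant depends on the new concept and the confidence level. The comparison with VFDT's *expected* error requires VFDT to break ties.

For a single switch decided by two ADWIN estimators, we prove the comparison with VFDT only. We also show that the original statement, read literally, is false.

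## 1 Introduction

When the distribution of a data stream changes, a learner has to notice the change, build a new model, and decide when to trust it. The Hoeffding Window Tree HWT\*ADWIN of Bifet and Gavaldà [5] uses the change detector ADWIN [4] for the first task and the tree learner VFDT [8] for the second. The guarantee announced in their introduction is their Theorem 4.2. If a change to concept $D$ after time $t_0$ raises the error from $e_1$ to $e_2$, and $t_0$ is large, then with probability $1-\delta$ the error at time $t$ is at most

$$\min\Big\{e_2,\ \mathrm{error}(\mathrm{VFDT},D,t-t_0-g)+O\big(1/\sqrt{t-t_0}\big)\Big\},\qquad g=\frac{8\ln(4t_0/\delta)}{(e_2-e_1)^2}.\tag{1}$$

The only argument for (1) that we know is the sketch in [5]. It invokes ADWIN's false negative theorem twice, to time the alarm and to time the switch, and omits the calculations. The second use is the difficult one, since the alternate tree changes while it is being measured. The sketch also treats VFDT's error as if it were non-increasing and equal to its expectation.

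Our proof does not time the switch. With discrete attributes, every run of VFDT reaches its smallest error after finitely many examples and stays there. A test that *eventually* recognizes a better tree is therefore enough, and the term $O(1/\sqrt{t-t_0})$ only has to cover a waiting time that does not depend on $t_0$. No theorem about ADWIN or about the quality of VFDT's splits is used.

We do not prove (1) for the unmodified pseudo-code of [5], and Section 5 shows that some repair is necessary. Section 3 proves the whole inequality, simultaneously for all $t$, under the idealizations of the sketch and with a hold-out promotion rule. Section 4 treats the rule suggested in the sketch, a single switch decided by two ADWIN instances, and proves the bound given by the second term of the minimum. In both cases the constant depends on $D$ and $\delta$. The benchmark is VFDT's expected error if VFDT breaks ties, and its realized error otherwise. The separate Theorem 5.1 of [5], on Hoeffding Adaptive Trees, is not considered here.

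## 2 Hoeffding Trees and ADWIN

There are finitely many attributes, attribute values and classes, as in the counts $n_{ijk}$ of [5]. A *concept* is a distribution on labelled examples. For a tree $T$, let $\mathrm{err}(T)$ be its probability of error under the new concept $D$. There are finitely many classifiers, so $\mathrm{err}$ takes finitely many values. We fix $\delta\in(0,1)$.

We use *Hoeffding's inequality* in its martingale form [3, 11]. Let $Z_1,\dots,Z_k$ take values in an interval of length $b$. The probability that their average exceeds the average of their conditional means, given the past, by more than $\epsilon$ is at most $e^{-2k\epsilon^2/b^2}$. The same holds for deviations downwards.

**2.1 The VFDT algorithm.** VFDT starts from one leaf and grows by splitting leaves. We need two of its properties:

- Splits are never undone, and no attribute is tested twice on a path.
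- A leaf predicts a most frequent class among the examples that have reached it since its creation.

The split criterion is fixed but otherwise arbitrary. We write $\mathrm{error}(\mathrm{VFDT},D,n)$ for the expected error after $n$ independent examples from $D$.

We say that VFDT *breaks ties* if, almost surely, it eventually splits every leaf whose examples of positive probability include two different attribute vectors and two different classes. The tie rule of [8], which forces a split once the Hoeffding radius falls below a fixed threshold, has this effect.

**2.2 The ADWIN algorithm.** ADWIN appends each incoming bit to a window $W$. It then drops the oldest bits, one at a time, as long as some partition $W=W_0W_1$ has two averages differing by more than

$$\epsilon_{cut}=\sqrt{\frac14\Big(\frac1{|W_0|}+\frac1{|W_1|}\Big)\ln\frac{4|W|}{\delta}}.$$

This is the threshold of [5], applied to the uncompressed window. Dropping a bit raises an *alarm*. ADWIN's *estimate* is the average of $W$.

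In HWT\*ADWIN, an instance at the root reads the error bits of the tree in use. An alarm at any node starts an alternate tree at the root, if there is none.

## 3 The Performance Guarantee

Informally, the alarm comes within half of the allowed delay $g$, and a bounded time later the learner is as good as VFDT will ever be.

**3.1 The scenario.** Examples are independent, drawn from a concept $C$ up to time $t_0$ and from $D$ afterwards. Let $H_t$ be the tree in use after example $t$, and let $h=H_{t_0}$. Let $e_1$ and $e_2$ be the errors of $h$ under $C$ and $D$, and put

$$\Delta=e_2-e_1,\qquad L=\ln(4t_0/\delta),\qquad g=8L/\Delta^2.$$

The sketch in [5] takes the following for granted, and we assume it.

- **(A1)** We have $\Delta>0$. At time $t_0$ the root has no alternate tree, and its ADWIN holds at least $g$ bits, each produced by a tree with error at most $e_1$ under $C$.
- **(A2)** After $t_0$ the learner predicts with $h$ until the root promotes a tree.
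- **(A3)** The alternate tree started at the first alarm after $t_0$ grows as VFDT from then on.

Condition (A1) is our precise form of "$t_0$ is sufficiently large". It is an event determined at time $t_0$.

Let $\tau$ be the time of the first alarm after $t_0$, and let $V_n$ be the alternate tree after it has read examples $\tau+1,\dots,\tau+n$. Since $\tau$ is a stopping time, these examples are a fresh sample from $D$, independent of the history up to $\tau$.

The pseudo-code of [5] promotes an alternate tree that is more accurate, without specifying a test. We use the hold-out rule of Figure 1, in the style of Viering, Mey and Loog [16], with

$$\epsilon_k=\sqrt{(2/k)\ln(16k/\delta)}.$$

This departs from the sketch: the rule promotes frozen copies, possibly several times, while the alternate tree goes on learning.

> PROMOTE$(h,\delta)$
>
> 1. Let the tree in use be $h$.
> 2. **For** $k=1,2,4,8,\dots$ play round $k$:
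>    - Run the tree in use and a frozen copy of $V_k$ on examples $\tau+k+1,\dots,\tau+2k$.
>    - **If** the copy's fraction of mistakes is lower by more than $\epsilon_k$, make it the tree in use.
>
> Figure 1: Promotion by a hold-out test

**THEOREM 3.1.** *Assume discrete attributes, (A2), (A3), and promotion as in Figure 1. There is a constant $K=K(D,\delta)$, independent of $C$, $t_0$ and $t$, with the following property. Outside an event of probability at most $\delta$, (A1) implies that for all $t>t_0$*

$$\mathrm{err}(H_t)\le\min\{e_2,\ e_{VFDT}\},\qquad e_{VFDT}=\mathrm{err}\big(V_{\lfloor t-t_0-g\rfloor}\big)+\frac{K}{\sqrt{t-t_0}}.$$

*If VFDT breaks ties, the first summand of $e_{VFDT}$ may be replaced by $\mathrm{error}(\mathrm{VFDT},D,\lfloor t-t_0-g\rfloor)$, which gives (1). For $t<t_0+g$ we read $e_{VFDT}$ as $+\infty$.*

**3.2 Proof of the guarantee.** We prove one lemma each for growth, detection and promotion.

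**LEMMA 3.1.** *Let $R=\min_n\mathrm{err}(V_n)$. Almost surely, $\mathrm{err}(V_n)=R$ for all large $n$. If VFDT breaks ties, then $R$ is almost surely the Bayes error of $D$.*

*Proof.* Only finitely many splits are possible, so there is a final set of leaves. By the strong law of large numbers, each final leaf of positive probability predicts, from some time on, a class that is most probable at that leaf. From then on the tree is a best labelling of the final leaves. Every earlier tree is constant on each final leaf, so it is no better.

If ties are broken, each final leaf of positive probability carries only one attribute vector or only one class. A best labelling of such leaves is Bayes optimal. ∎

**LEMMA 3.2.** *Outside an event of probability at most $\delta/2$, (A1) implies $\tau\le t_0+\lceil g/2\rceil$.*

*Proof.* Let $s=\lceil g/2\rceil$. By Hoeffding's inequality, each of the following $t_0+1$ statements fails with probability at most $e^{-L}=\delta/(4t_0)$.

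- For $w=1,\dots,t_0$: the average of the last $w$ error bits up to time $t_0$ exceeds the average of their conditional means by at most $\sqrt{L/(2w)}$.
- The tree $h$ errs on a fraction at least $e_2-\sqrt{L/(2s)}$ of the next $s$ examples. Here we condition on the history up to $t_0$, which fixes $h$ and $s$.

Suppose that these statements and (A1) hold, and that there is no alarm by time $t_0+s$. The root's window then consists of $w$ old bits, with $g\le w\le t_0$, followed by $s$ new bits. The two averages differ by at least

$$\Delta-\sqrt{\frac{L}{2g}}-\sqrt{\frac Lg}=\Big(\frac34-\frac1{\sqrt8}\Big)\Delta>\frac{\Delta}{\sqrt8}.$$

Since $t_0\ge g\ge 8\ln4>11$, we have $w+s\le2t_0$ and $L\ge3\ln 2$. Hence

$$\epsilon_{cut}^2\le\frac{3}{4g}(L+\ln2)\le\frac Lg=\frac{\Delta^2}{8}.$$

So ADWIN raises an alarm, a contradiction. ∎

**LEMMA 3.3.** *There is an $N=N(D,\delta)$ such that, given any history up to $\tau$, with probability at least $1-\delta/2$ the sequence $\mathrm{err}(H_{\tau+n})$ is non-increasing and is at most $R$ for all $n\ge N$.*

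*Proof.* Both trees of round $k$ are fixed before the round begins, and the difference of their error bits lies in $[-1,1]$. The measured difference of their errors is therefore within $\epsilon_k$ of the true one, except with probability $2e^{-k\epsilon_k^2/2}=\delta/(8k)$. Let $E$ be the event that all rounds are this accurate. Summing over $k=1,2,4,\dots$ gives $\Pr(E)\ge1-\delta/4$.

On $E$, a promoted copy is truly better than the tree in use, and a rejected copy is better by at most $2\epsilon_k$. So the error never increases, and

$$\mathrm{err}(H_{\tau+2k})\le\mathrm{err}(V_k)+2\epsilon_k.\tag{2}$$

By Lemma 3.1 the right side tends to $R$ almost surely. As $\mathrm{err}$ takes finitely many values, $\mathrm{err}(H_{\tau+n})\le R$ for all large $n$.

The probability of $E\cap\{\mathrm{err}(H_{\tau+n})\le R\text{ for all }n\ge N\}$ thus increases to $\Pr(E)$ as $N$ grows, and for some $N$ it exceeds $1-\delta/2$. This probability depends on the history only through the classifier $h$. Take the largest $N$ over the finitely many possible $h$. ∎

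*Proof of Theorem 3.1.* Put $K=\sqrt{3N}$. Assume (A1) and discard the exceptional events of Lemmas 3.2 and 3.3. The error is $e_2$ until time $\tau$ and never increases afterwards, so it is always at most $e_2$.

Now let $t\ge t_0+g$. Since $\lceil g/2\rceil\le 2g/3$, we have $t-\tau\ge(t-t_0)/3$.

- If $t-\tau<N$, then $K/\sqrt{t-t_0}>1$ and there is nothing to prove.
- If $t-\tau\ge N$, then $\mathrm{err}(H_t)\le R\le\mathrm{err}(V_n)$ for every $n$.

If ties are broken, $R$ is the Bayes error, so also $R\le\mathrm{error}(\mathrm{VFDT},D,n)$ for every $n$. ∎

The constant $K$ is not explicit, since it absorbs the time VFDT needs to settle on $D$. Inequality (2) is an explicit bound with no constant depending on $D$.

## 4 Switching with Two ADWIN Instances

We now consider a rule of the kind suggested in the sketch. At time $\tau$, two fresh ADWIN instances begin to read the error bits of $h$ and of the growing alternate tree. Let $w$ and $w'$ be their window lengths. The alternate tree takes over for good as soon as the first estimate exceeds the second by more than a margin $\mu(w,w')$. The margin may be any fixed function that tends to $0$ as $\min\{w,w'\}\to\infty$.

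**THEOREM 4.1.** *With this rule in place of Figure 1, and the other assumptions unchanged, Theorem 3.1 holds with the conclusion $\mathrm{err}(H_t)\le e_{VFDT}$. The constant $K$ may also depend on $\mu$.*

We do not claim $\mathrm{err}(H_t)\le e_2$ after the switch, because VFDT's error can rise when it labels new leaves from few examples.

*Proof.* It suffices to show that, for each $h$, almost surely $\mathrm{err}(H_{\tau+n})\le R$ for all large $n$. We can then choose $N$ and $K$ as before. By Lemma 3.1 this holds if the switch occurs, and it holds without a switch if $e_2\le R$. So we must show that the switch occurs almost surely on the event $R<e_2$. Count time from $\tau$, and let both instances run forever.

Let $p\in(0,1/2]$ be a lower bound on the nonzero probabilities of examples under $D$. Put $\ell=\ell_i=\lfloor\log_{1/p}i\rfloor$, and let *block $i$* consist of examples $i^2+1,\dots,i^2+\ell$. If $\mathrm{err}(V_{i^2})<e_2$, choose an example of positive probability on which $V_{i^2}$ is right and $h$ is wrong. Given the past, block $i$ consists of copies of that example with probability at least $p^\ell\ge1/i$.

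By Lévy's Borel–Cantelli lemma [17, Theorem 12.15], adapted events occur infinitely often almost surely where their conditional probabilities have infinite sum. So on $R<e_2$ there are infinitely many such blocks. After the last split, the copies only reinforce the label of their leaf. Throughout such a block, the first instance then reads ones and the second reads zeros.

Consider either instance at the end of such a block, and let $w$ be its window length. A constant window is never cut, so $w\ge\ell$.

- Suppose $w\le\ell^2$. Either the window equals the block, or the partition just before the block passes ADWIN's test. The estimate therefore differs from the block's bit by at most $\sqrt{\ln(4\ell^2/\delta)/(4\ell)}=o(1)$, since this quantity bounds $\frac{w-\ell}{w}\epsilon_{cut}$.
- Suppose $w>\ell^2$. The probability that some suffix longer than $\ell^2$ has an average more than $\ell^{-1/4}$ from the average of its conditional means is at most $4i^2e^{-2\ell^{3/2}}$. This is summable in $i$, so almost surely it happens only finitely often. The estimate is thus $e_2+o(1)$ for the first instance and, by Lemma 3.1, $R+o(1)$ for the second.

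Along these blocks the first estimate is at least $e_2-o(1)$, the second is at most $R+o(1)$, and the margin tends to $0$. So the switch occurs. ∎

## 5 Limits of the Guarantee

Three examples show why (1) cannot be read literally.

**5.1 A tree that keeps relabelling can exceed $e_2$.** Let all examples have the same attribute vector. Let $C$ always give class 0, and let $D$ give class 1 with probability $1/3$ and class 0 otherwise. Then $e_1=0$ and $e_2=1/3$.

Suppose that, contrary to (A2), leaves follow the majority in a sliding window of $M$ examples. With probability $3^{-M}$ the window at time $t_0+M$ contains only class 1, and the error is $2/3$. So (1) fails whenever $\delta<3^{-M}$, however large $t_0$ is.

**5.2 Without a tie rule, the expected error is not a valid benchmark.** Take VFDT as in [5, Figure 2]. It splits a leaf holding $n$ examples when the two largest information gains differ by more than $\sqrt{\ln(1/\delta)/(2n)}$, where a used attribute has gain 0. Let $C$ always give class 0. Under $D$, let the class be the exclusive or of two independent uniform bits $x_1,x_2$. Then $h$ and every one-leaf tree have error $1/2$.

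At the root, the empirical gain of $x_a$ is at most the relative entropy, in bits, of the empirical law of $(x_a,\text{class})$ with respect to its true, uniform law. This exceeds $\epsilon$ with probability at most $(n+1)^42^{-n\epsilon}$ [7, Theorem 11.2.1]. So the probability that the root ever splits is at most

$$\sum_{n\ge1}2(n+1)^4\,2^{-\sqrt{n\ln(1/\delta)/2}}.$$

By dominated convergence we can fix $\delta<1/2$ for which this is below $1/2$. Under either promotion rule, the learner then has error $1/2$ forever with probability above $1/2$.

However, the root does split with positive probability, for instance after a long initial run with $x_2=0$ and $x_1$ alternating. After a split, the remaining attribute has gain tending to 1 at both children, so they split too and $R=0$. Hence $\mathrm{error}(\mathrm{VFDT},D,n)\to\mathbb E R<1/2$. For all large $t$, (1) therefore fails with probability above $\delta$, whatever the hidden constant.

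**5.3 For a single switch, the constant must depend on $D$.** Let $\delta<1/3$, and take any rule that switches once and for all to the growing alternate tree, at a time $t_0+\sigma$. Suppose that (1) holds at each $t$ with one constant $K\ge1$ for all concepts.

Use two classes and no attributes, so that VFDT is a majority vote. Let $C$ always give class 0. Let $D_\eta$ give class 1 with probability $e_2=1/2+\eta$, where $|\eta|\le1/4$, and write $P_\eta$ for the resulting law. Fix a $t_0$ large enough for all these concepts.

For $\eta<0$, predicting class 1 gives an error above $e_2$. So for $n\ge m$,

$$P_\eta(\sigma\le m\text{ and the vote at time }t_0+n\text{ is }1)\le\delta.$$

Letting $\eta\uparrow0$ and then $n\to\infty$ gives $P_0(\sigma\le m)\le2\delta$.

Next take $\eta=2K/\sqrt n$ with $n$ large. By Hoeffding's inequality, a vote on $\lfloor n-g\rfloor$ examples chooses class 1 with probability above $1/2$, so its expected error is below $1/2$. The bound (1) at time $t_0+n$ is then below $e_2$, which forces $P_\eta(\sigma\le n)\ge1-\delta$. For fixed $m$, it follows that $P_\eta(m<\sigma\le n)\ge1-3\delta-o(1)$.

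The likelihood ratio of $n$ examples has second moment $(1+4\eta^2)^n\le e^{16K^2}$ under $P_0$. By Cauchy–Schwarz, letting $n\to\infty$,

$$(1-3\delta)^2\le e^{16K^2}P_0(m<\sigma<\infty)\qquad\text{for every }m.$$

The right side tends to 0 as $m\to\infty$, a contradiction.

## 6 Related Work

The bound (1), and the plan of detecting, regrowing and promoting, are due to Bifet and Gavaldà [5]. Lemma 3.2 examines the single partition at the change point, which is also the idea behind their false negative bound [4]. Komiyama, Fouché and Honda [13] bound ADWIN's total estimation error under abrupt changes.

Testing an alternate tree on a separate batch appears in CVFDT [12], and keeping the best model seen so far goes back at least to Gallant's pocket algorithm [10]. The closest precedent for Figure 1 and the first part of Lemma 3.3 is the work of Viering, Mey and Loog [16]. They obtain monotone learning curves from hold-out tests, and note that growing the test sets gives consistency.

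That majority votes on a finite partition are eventually optimal is standard. Learning rates with distribution-dependent constants are studied systematically by Bousquet et al. [6]. Manapragada, Webb and Salehi [14] prove convergence for a variant of VFDT that revises its splits. Section 5.3 is an instance of the phenomenon found by Farrell [9] for sequential tests of the sign of a mean.

The use of Hoeffding's inequality to justify VFDT's splits has been criticized by Matuszyk, Krempl and Spiliopoulou [15] and by Amoukou, Mishra and Veloso [2]. Our theorems are unaffected, as they allow any split criterion. The latter authors also promote challenger trees by anytime-valid tests [1]. They compare the cumulative loss of a detector-free forest with that of a restarted learner, assuming that competitive trees are available.

## 7 Conclusions and Future Work

For discrete attributes, under (A1)–(A3) and with hold-out promotion, the recovery bound follows from three facts. The alarm comes early, VFDT ends at its smallest error, and the test eventually accepts a strictly better tree. The constant depends on $D$ and $\delta$, and ties must be broken if the benchmark is VFDT's expected error.

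We have not treated numeric attributes, for which a tree may grow forever and Lemma 3.1 does not apply. It would also be useful to replace (A1) and (A3) by an analysis of false alarms over the whole stream.

## References

[1] S. I. Amoukou, S. Mishra, and M. Veloso. Adaptive random forests from online learning and testing by betting. arXiv:2612.48424.

[2] S. I. Amoukou, S. Mishra, and M. Veloso. Correcting split selection in online decision trees via anytime-valid inference. arXiv:2605.31239, 2026.

[3] K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19:357–367, 1967.

[4] A. Bifet and R. Gavaldà. Learning from time-changing data with adaptive windowing. In *SIAM International Conference on Data Mining*, 2007.

[5] A. Bifet and R. Gavaldà. Adaptive parameter-free learning from evolving data streams. Universitat Politècnica de Catalunya.

[6] O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff. A theory of universal learning. In *STOC*, 2021.

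[7] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Second edition, Wiley, 2006.

[8] P. Domingos and G. Hulten. Mining high-speed data streams. In *KDD*, pages 71–80, 2000.

[9] R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 35:36–72, 1964.

[10] S. I. Gallant. Perceptron-based learning algorithms. *IEEE Transactions on Neural Networks*, 1:179–191, 1990.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[12] G. Hulten, L. Spencer, and P. Domingos. Mining time-changing data streams. In *KDD*, pages 97–106, 2001.

[13] J. Komiyama, E. Fouché, and J. Honda. Finite-time analysis of globally nonstationary multi-armed bandits. arXiv:2107.11419, 2021.

[14] C. Manapragada, G. Webb, and M. Salehi. Extremely fast decision tree. arXiv:1802.08780, 2018.

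[15] P. Matuszyk, G. Krempl, and M. Spiliopoulou. Correcting the usage of the Hoeffding inequality in stream mining. In *IDA*, 2013.

[16] T. Viering, A. Mey, and M. Loog. Making learners (more) monotone. arXiv:1911.11030, 2019.

[17] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.
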